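# Learning smoothed monotone DNF

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that every monotone DNF becomes efficiently learnable from uniform random examples once its terms are slightly perturbed. Start with an arbitrary $t$-term monotone DNF over $n$ variables. In each term, of width $k$ say, delete each variable with probability $\rho$ and insert $\lceil\rho k\rceil$ random variables. With probability $1-\delta$, our algorithm properly learns the resulting formula to accuracy $\epsilon$ in time $(nt/\epsilon\delta)^{O(1/\rho^2)}$. Taking $\rho=1$ shows that random monotone DNF of every size and every width are learnable within one fixed polynomial in $n,t,1/\epsilon,1/\delta$. Earlier algorithms for random DNF required completely random terms, polynomially many in $n$, of logarithmic width. We obtain a fixed polynomial bound for random non-monotone DNF as well, and time $n^{O(\log\log n)}$ for perturbations of arbitrary polynomial-size DNF.

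## 1 Introduction

**1.1 Motivation and background.** A DNF formula is an OR of terms, each of which is an AND of literals. It is *monotone* if no variable is negated. Valiant [Val84] asked whether DNF can be learned efficiently from random examples. No polynomial-time algorithm is known even for monotone formulas and uniformly distributed examples.

Polynomial-size formulas whose terms are chosen completely at random are known to be learnable. Such formulas are very special: their terms barely overlap, and all variables play the same role. Smoothed analysis [ST04] asks for more. An adversary chooses the formula, it is perturbed a little, and the learner must succeed on the result. This paper gives such a guarantee for monotone DNF.

**1.2 Previous work.** Verbeurgt [Ver90] learns $t$-term DNF under the uniform distribution in time $n^{O(\log(t/\epsilon))}$. For monotone DNF, Feldman [Fel12], building on Servedio [Ser04], obtains time $\mathrm{poly}(n)\cdot(t\log(t/\epsilon))^{O(\log(t/\epsilon))}$. A recent preprint of Foroughmand-Araabi and Goliaei [FG26] shows that statistical query algorithms cannot learn worst-case monotone DNF with complexity $\mathrm{poly}(n,t)$.

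For random formulas, Jackson and Servedio [JS06] handled $n^{2-\gamma}$ monotone terms and $n^{3/2-\gamma}$ non-monotone terms. Our starting point is the theorem of Jackson, Lee, Servedio and Wan [JLSW08]. They learn random monotone DNF with $t=n^a$ terms and failure probability $n^{-c}$, for $a,c=O(1)$ and widths $\log t-O(1)\le k\le O(\log t)$. Their running time includes a factor $t^{\log(a+c+1)}$, so its degree in $t$ grows with $a$ and $c$. Sellie showed that random $c\log n$-DNF can be identified exactly in polynomial time for fixed $c$, in both the monotone [Sel08] and non-monotone [Sel09] cases. To our knowledge these are the strongest previous results on learning random DNF from uniform examples.

Kalai, Samorodnitsky and Teng [KST09] learn arbitrary DNF when the *distribution* of the examples is a perturbed product distribution. Here the distribution stays uniform and the *formula* is perturbed, in the spirit of Feige's work on refuting smoothed CNF [Fei07].

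**1.3 Our results.** A *$\rho$-smoothed* monotone DNF is obtained from an arbitrary base formula by the deletions and insertions described in the abstract. Section 5 gives the full definition. The base terms may have any widths and may overlap or repeat in any way, and the learner does not know them.

**Theorem 1. [Informally]** *For every $\rho\in(0,1]$ and every $t$-term monotone base formula, the $\rho$-smoothed formula is learnable under the uniform distribution, to accuracy $\epsilon$ and with failure probability $\delta$, in time $(nt/\epsilon\delta)^{O(1/\rho^2)}$. The hypothesis is a monotone DNF.*

This improves the main theorem of [JLSW08] in two ways.

- **The formula may be mostly adversarial.** Any constant rate of perturbation suffices. When $t,1/\epsilon,1/\delta\le\mathrm{poly}(n)$, a constant number of insertions per term is enough.
- **The size and width are unrestricted.** The model of [JLSW08] is the case $\rho=1$, and there our exponent is an absolute constant. For example, $2^{\sqrt n}$ random terms of width $\sqrt n$ are learned in time $2^{O(\sqrt n)}$, although there are $2^{\Theta(\sqrt n\log n)}$ possible terms.

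The method also applies to formulas with negations.

**Theorem 2. [Informally]** *Random non-monotone DNF of every size and width are properly learnable in time $(nt/\epsilon\delta)^{O(1)}$. For constant $\rho$ and inverse polynomial $\epsilon,\delta$, the $\rho$-smoothing of any polynomial-size DNF is learnable in time $n^{O(\log\log n)}$.*

In Section 7 we also extend Sellie's exact identification of random monotone DNF from polynomially many terms to $2^{n^{1/4}}$ terms. The constants in our exponents are large, and we have not optimized them.

**1.4 Our technique.** We use an observation from [JLSW08]: the inputs that satisfy a term $T$ and no other term contribute to every Fourier coefficient indexed by variables of $T$. That paper bounds the remaining contributions by controlling how the terms overlap. No such control is available for a smoothed formula, so we treat all the other terms as one arbitrary function. By Parseval's identity this function has few large coefficients, and a set containing enough inserted variables of $T$ is unlikely to index one of them. Hence, if $T$ is uniquely satisfied often enough, it lies at the top of a chain of large coefficients. We follow these chains greedily, as in [KST09]; see also the staircase property of [ABB+21].

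The main difficulty is that many terms of a smoothed formula may never be uniquely satisfied. Let $\lambda(x)$ be the expected number of terms that $x$ satisfies. We proceed in three steps.

- A supermartingale argument shows that the terms needed where $\lambda$ is at most logarithmic can all be found.
- Because of the deletions, flipping one bit changes $\lambda$ by at most a bounded factor, up to a small additive error. So almost all of the *boundary* of the target lies where $\lambda$ is logarithmic.
- A monotone function can be recovered from its boundary, by an argument of Ding and Mossel [DM14].

For non-monotone targets, we replace the last step by a search for large Fourier coefficients that is guided by the boundary.

## 2 Preliminaries

We write $\log$ for $\log_2$ and $\binom n{\le d}$ for $\sum_{j\le d}\binom nj$. The uniform measure on $\{0,1\}^n$ is $\mu$, and the Hamming weight of $x$ is $|x|$. Boolean functions take values in $\{0,1\}$ and are identified with their sets of satisfying assignments. The variable set of a term $T$ is $\mathrm{var}(T)$, and its width is $|T|=|\mathrm{var}(T)|$. The empty term is the constant $1$. A term containing a variable and its negation is the constant $0$, and is never needed in a hypothesis.

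Let $\chi_S(x)=(-1)^{\sum_{v\in S}x_v}$ and $\hat f(S)=\mathbf E_x[f(x)\chi_S(x)]$. By Parseval's identity, a Boolean function has at most $1/\theta^2$ coefficients of magnitude at least $\theta$.

The learner is given $n,t,\rho$, parameters $\epsilon,\delta\in(0,1/2)$, and independent examples $(x,f(x))$ with $x\sim\mu$. It must output $h$ with $\mu(h\ne f)\le\epsilon$. It may fail with probability $\delta$, taken over the target, the examples and its own coins.

A *boundary edge* of $f$ is a pair $(x,y)$ of neighbors in the cube with $f(x)=1$ and $f(y)=0$. A function $h$ *misses* this edge if $h(x)=0$ or $h(y)=1$. Define
$$b(f,h)=2^{-n}\cdot\#\{\text{boundary edges of }f\text{ missed by }h\}.$$

We use four known results. A *down-set* is a subset of the cube closed under changing ones to zeros.

**Fact A** [Har60]. *Down-sets $D,D'$ satisfy $\mu(D\cap D')\ge\mu(D)\mu(D')$.*

**Fact B** [GGL+00, Theorem 2]. *Let $I\subseteq\{0,1\}^n$, and let $m$ count the pairs of neighbors $y<x$ with $x\in I$ and $y\notin I$. Then some down-set $D$ has $|I\triangle D|\le2m$.*

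**Fact C** (Håstad's switching lemma; see [O'D14, Section 4.4]). *Let $h$ be a DNF of width at most $w$. Independently leave each variable free with probability $p\le1/5$, and otherwise fix it uniformly. The restricted function has decision tree depth at least $j$ with probability at most $(5pw)^j$.*

**Fact D** [Fel12, Theorems 3.8 and 4.1]. *Let $f$ be a $t$-term DNF, and put*
$$\ell=\lfloor\log(8t/\epsilon)\rfloor,\qquad\gamma=\frac{\epsilon}{20(2t+1)}.\tag{1}$$
*Suppose we are given a vector with $O(1/\gamma^2)$ nonzero entries that approximates $\hat f(S)$ within $\gamma$ for all $|S|\le\ell$. Then with probability $1-\delta$ we can compute an $\epsilon$-accurate hypothesis in time $\mathrm{poly}(n,t/\epsilon,\log(1/\delta))$.*

## 3 Fourier coefficients and the term structure of DNF

Fix positive integers $s,w$ and put $\alpha=2^{-w}$. Call $V\subseteq[n]$ *reachable* for $f$ if there is a chain
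$$S_s\subset S_{s+1}\subset\dots\subset S_{|V|}=V\quad\text{with }|S_j|=j\text{ and }|\hat f(S_j)|\ge\alpha/2\text{ for all }j.$$
The goal of this section is Lemma 4. It says that a term with $s$ random variables is almost always reachable if it is uniquely satisfied with probability at least $\alpha$.

**3.1 The contribution of one term.**

**Lemma 3.** *Let $f=g\vee T$, where $g$ is any Boolean function and $T$ is a term. Then $|\hat f(S)-\hat g(S)|=\mu(T\wedge\neg g)$ for every $S\subseteq\mathrm{var}(T)$.*

*Proof.* The difference $f-g$ is the indicator of $T\wedge\neg g$, and $\chi_S$ is constant on this set. ∎

**3.2 Terms with random variables are reachable.**

**Lemma 4.** *Suppose $\binom{n-w}{s}\ge2^{7w}$. Fix a Boolean function $g$, a term $K$, and $r\ge s$. Let $R$ be a term on a uniformly random set of $r$ variables, with signs chosen in any way, and let $T=K\wedge R$. Then*
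$$\Pr\big[\mu(T\wedge\neg g)\ge\alpha\text{ and }\mathrm{var}(T)\text{ is not reachable for }g\vee T\big]\le2^{-w}.$$

*Proof.* Generate $\mathrm{var}(R)$ by choosing a uniform $(r-s)$-set $R'$ and then a uniform $s$-set $Q\subseteq[n]\setminus R'$. Condition on $R'$, and let $P=\mathrm{var}(K)\cup R'$. If $|P|>w$, then $\mu(T)<\alpha$ and the event cannot occur. So assume $|P|\le w$. Then $Q$ is uniform over at least $2^{7w}$ sets.

Let $P_j$ consist of the $j$ smallest elements of $P$, for $0\le j\le|P|$. For fixed $j$ and $S$, at most $2^w$ choices of $Q$ satisfy $Q\cup P_j=S$. At most $4\cdot2^{2w}$ sets $S$ have $|\hat g(S)|\ge\alpha/2$. Therefore, except with probability at most
$$(w+1)\cdot2^w\cdot4\cdot2^{2w}\cdot2^{-7w}\le2^{-w},$$
we have $|\hat g(Q\cup P_j)|<\alpha/2$ for all $j$. If also $\mu(T\wedge\neg g)\ge\alpha$, Lemma 3 shows that the coefficient of $g\vee T$ at each $Q\cup P_j$ has magnitude at least $\alpha/2$. After repetitions are removed, these sets form the required chain. ∎

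## 4 Hypothesis formation

We first give an algorithm that collects all narrow terms and all reachable terms. We then show why it is enough to miss few boundary edges. In this section the target $f$ is an arbitrary fixed DNF.

**Algorithm $\mathcal A$** (inputs are $w,s,d,N$ with $s\le d$, and random examples of $f$)

1. To *test* a set $S$, estimate $\hat f(S)$ within $\alpha/8$ from fresh examples, and *keep* $S$ if the estimate has magnitude at least $3\alpha/8$. Test all $s$-sets. For $j=s,\dots,w-1$, test all $(j+1)$-sets that contain a kept $j$-set. Abort if more than $16/\alpha^2$ sets are kept.
2. Let $L$ consist of all terms of width at most $w$ whose variable set was kept or has size at most $d$. For a monotone target, include only monotone terms.
3. Draw $\lceil nN|L|\ln(2N|L|)\rceil$ fresh examples. Discard each term of $L$ that is satisfied by a negative example. Output the OR $h$ of the remaining terms.

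**Theorem 5.** *Algorithm $\mathcal A$ runs in time $\mathrm{poly}(n,N,2^w,\binom n{\le d})$. With probability at least $1-1/N$:*

**(H1)** *$h$ includes every term $T$ of $f$ with $|T|\le w$ such that $|T|\le d$ or $\mathrm{var}(T)$ is reachable;*

**(H2)** *$\mu(h\wedge\neg f)\le1/(nN)$.*

*Proof.* Step 1 makes at most $\binom ns+16n/\alpha^2$ tests. By Hoeffding's inequality, within the stated time we can make all the estimates accurate with probability $1-1/(2N)$. In that case every kept set has $|\hat f(S)|\ge\alpha/4$, so the algorithm does not abort. Every tested set with $|\hat f(S)|\ge\alpha/2$ is kept. By induction along its chain, every reachable set of size at most $w$ is kept. Step 3 never discards a term of $f$, so (H1) holds.

We have $|L|\le2^w(16/\alpha^2+\binom n{\le d})$, which gives the time bound. A term $C$ with $\mu(C\wedge\neg f)>1/(nN|L|)$ survives Step 3 with probability at most $1/(2N|L|)$. If no such term survives, (H2) holds. ∎

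The next lemma adapts the proof of the conductance bound of Ding and Mossel [DM14].

**Lemma 6.** *If $f$ and $h$ are monotone, then $\mu(f\wedge\neg h)\cdot\mu(\neg f)\le2b(f,h)$.*

*Proof.* Let $I=f\wedge\neg h$. Suppose $y<x$ are neighbors with $x\in I$ and $y\notin I$. Monotonicity gives $h(y)=0$, so $f(y)=0$, and $(x,y)$ is a missed boundary edge. By Fact B, some down-set $D$ has $\mu(I\triangle D)\le2b(f,h)$. The down-set $\neg f$ is disjoint from $I$, so Fact A gives $\mu(D)\mu(\neg f)\le\mu(D\setminus I)$. Hence
$$\mu(I)\mu(\neg f)\le\mu(I\setminus D)+\mu(D)\mu(\neg f)\le\mu(I\triangle D).\qquad∎$$

Without monotonicity, $h$ can be right on the boundary and still omit much of $f$. It can nevertheless be used to locate the large Fourier coefficients of $f$. The following is proved in Appendix A.

**Lemma 7.** *Let $f$ be a $t$-term DNF and let $\ell,\gamma$ be as in (1). Suppose we are given a DNF $h$ of width at most $w$ with $b(f,h)\le\gamma2^{-\ell-1}$. Then $f$ can be learned from uniform examples, to accuracy $\epsilon$ and with failure probability $1/N$, in time $\mathrm{poly}(n,N,\mathrm{size}(h),t/\epsilon,(5w)^\ell)$.*

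## 5 Smoothed DNF

**5.1 The smoothed DNF model.** Fix $\rho\in(0,1]$, nonempty satisfiable *base terms* $B_1,\dots,B_t$, and integers $r_1,\dots,r_t\in[n]$. The default choice is $r_i=\lceil\rho|B_i|\rceil$. The target is $f=T_1\vee\dots\vee T_t$ with $T_i=K_i\wedge R_i$, where all the following choices are independent.

- $K_i$ is obtained from $B_i$ by deleting each literal with probability $\rho$.
- $R_i$, the *tag*, is a term on a uniformly random set of $r_i$ variables.

In the *monotone model*, the base terms and tags have no negations. In the *signed model*, the base terms are arbitrary and each tag variable gets a uniformly random sign.

Suppose $\rho=1$, all base terms have width $k$, and the $r_i$ take their default values. The monotone model is then exactly the distribution $\mathcal M_n^{t,k}$ of [JLSW08], with $t$ independent uniform monotone terms of width $k$. The signed model is its non-monotone analogue.

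Let $p_i(x)=\Pr[T_i(x)=1]$ and $\lambda(x)=\sum_ip_i(x)$. If $x$ falsifies $z_i(x)$ literals of $B_i$, then
$$p_i(x)=\rho^{z_i(x)}q_i(x),\qquad q_i(x)=\begin{cases}\binom{|x|}{r_i}\big/\binom n{r_i}&\text{in the monotone model,}\\[2pt] 2^{-r_i}&\text{in the signed model.}\end{cases}\tag{2}$$
Since the terms are independent,
$$\Pr[f(x)=0]\le e^{-\lambda(x)}.\tag{3}$$

**5.2 Probabilistic analysis.** We set
$$N=\Big\lceil\frac{3000\,nt^2}{\epsilon^2\delta}\Big\rceil,\qquad w=\Big\lceil\frac{60}\rho\log N\Big\rceil,\qquad\alpha=2^{-w},\qquad\Lambda=\frac7\rho\ln N.$$

**Assumptions:** For the rest of Section 5 we assume $n>16w$. Smaller $n$ will be handled by exhaustive search. Let $s$ be the least integer with $\binom{n-w}s\ge2^{7w}$. It exists because $\binom{n-w}{7w}\ge2^{7w}$, and $s\ge6$ because $n^5<2^{7w}$. Put $d=s(1+\lceil1/\rho\rceil)$. We also assume
$$r_i\ge\min\{\rho|B_i|,\,s\}\quad\text{for all }i,\tag{4}$$
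which holds for the default choice.

Call $T_i$ *long-tagged* if $r_i\ge s$, and *short-tagged* otherwise. By (4), a short-tagged term has width at most $s/\rho+s\le d$.

Call $x$ *balanced* if $n/3\le|x|\le2n/3$. By Hoeffding's inequality, the unbalanced points have measure at most $2e^{-n/18}\le N^{-3}$. In both models,
$$p_i(x)\le(2/3)^{r_i}\quad\text{for balanced }x.\tag{5}$$
Define
$$G=\{x: x\text{ is balanced and }\lambda(x)\le\Lambda\}.$$
This set depends on the base formula but not on the random choices.

The next two lemmas are proved in Appendix B. The first uses the deletions.

**Lemma 8.** *With probability at least $1-1/N$, at most $2^n/N$ boundary edges $(x,y)$ of $f$ have $x\notin G$.*

The second uses the tags. For a long-tagged term $T_i$, let $E_i$ be the set of points of $G$ that satisfy $T_i$ and no short-tagged term. Let $u_i=\mu(T_i\wedge\bigwedge_{j\ne i}\neg T_j)$.

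**Lemma 9.** *With probability at least $1-1/N$, every long-tagged term $T_i$ with $\mu(E_i)\ge N^{-2}$ has $u_i\ge\alpha$.*

Together they show that Algorithm $\mathcal A$ learns the boundary.

**Lemma 10.** *With these parameters, Algorithm $\mathcal A$ runs in time $N^{O(1/\rho^2)}$. In either model, with probability at least $1-4/N$ its output satisfies*
$$\mu(h\wedge\neg f)\le\frac1{nN},\qquad\mu(G\wedge f\wedge\neg h)\le\frac1{nN},\qquad b(f,h)\le\frac3N.$$

*Proof.* By minimality of $s$, we have $\binom{n-w}j<2^{7w}$ for $j<s$, and $\binom{n-w}s\le n2^{7w}$. Thus
$$\binom n{\le s}\le2^w\binom{n-w}{\le s}\le2n2^{8w}=N^{O(1/\rho)}.$$
A set of size at most $d$ is a union of $1+\lceil1/\rho\rceil$ sets of size at most $s$. So $\binom n{\le d}\le N^{O(1/\rho^2)}$, and Theorem 5 gives the running time.

Apply Lemma 4 to each long-tagged $T_i$, conditioning on $K_i$ and on the other terms. Except with probability $t2^{-w}\le1/N$, every such term with $u_i\ge\alpha$ has a reachable variable set. Assume this event and the conclusions of Theorem 5 and Lemmas 8 and 9. The first inequality is then (H2).

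Consider $x\in G$ with $f(x)=1$ and $h(x)=0$. There are two cases.

- The point $x$ satisfies a short-tagged term. That term is absent from $h$, so by (H1) it has width greater than $w$. Its measure is therefore less than $N^{-2}$.
- Otherwise $x\in E_i$ for some long-tagged $T_i$ that is absent from $h$. If $u_i\ge\alpha$, then $T_i$ would have width at most $w$ and a reachable variable set, contradicting (H1). So $\mu(E_i)<N^{-2}$ by Lemma 9.

Summing over the terms gives $\mu(G\wedge f\wedge\neg h)\le tN^{-2}\le1/(nN)$.

Finally, a missed boundary edge $(x,y)$ has $x\notin G$, or $x\in G\wedge f\wedge\neg h$, or $y\in h\wedge\neg f$. Each possibility accounts for at most $2^n/N$ edges. ∎

## 6 Proof of Theorems 1 and 2

Both theorems hold for all $n,t,\rho,\epsilon,\delta$ and all base terms. The tag sizes may be the default ones, or any others that satisfy (4) when $n>16w$. The implied constants are absolute.

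**Theorem 1. [Formally]** *In the monotone model, there is an algorithm that runs in time $(nt/\epsilon\delta)^{O(1/\rho^2)}$ and, with probability at least $1-\delta$, outputs a monotone DNF of error at most $\epsilon$. In particular, $\mathcal M_n^{t,k}$ is properly learnable in time $(nt/\epsilon\delta)^{O(1)}$ for all $t\ge1$ and $1\le k\le n$.*

*Proof.* If $n\le16w$, run only Step 3 of Algorithm $\mathcal A$, with $L$ consisting of all monotone terms. This takes time $N^{O(1/\rho)}$. Every term of $f$ survives, so with probability $1-1/N$ the error is at most $1/(nN)$.

Otherwise run Algorithm $\mathcal A$, and assume the conclusion of Lemma 10. Lemma 6 gives
$$\mu(f\wedge\neg h)\cdot\mu(\neg f)\le6/N.$$
One of the two factors is therefore at most $\sqrt{6/N}\le\epsilon/4$. Also $\mu(h\wedge\neg f)\le\epsilon/4$. So either $h$ or the constant $1$ has error at most $\epsilon/2$.

Estimate both errors within $\epsilon/4$ from fresh examples, with failure probability $1/N$. Output the hypothesis with the smaller estimate. Its error is at most $\epsilon$, and the total failure probability is at most $5/N\le\delta$. ∎

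**Theorem 2. [Formally]** *In the signed model, $f$ is learnable to accuracy $\epsilon$ with failure probability $\delta$:*

1. *in time $(nt/\epsilon\delta)^{O(1)}$ with a DNF hypothesis, if $\rho=1$;*
2. *in time $N^{O(1/\rho^2)}\cdot(t/\epsilon)^{O(\log\log N)}$ for every $\rho\in(0,1]$, where $N=\lceil3000nt^2/(\epsilon^2\delta)\rceil$.*

*Proof.* The case $n\le16w$ is handled as above, using all $3^n$ satisfiable terms. Otherwise run Algorithm $\mathcal A$, and assume the conclusion of Lemma 10.

For part 1, equation (2) shows that $\lambda(x)=\sum_i2^{-r_i}$ does not depend on $x$. If $\lambda\le\Lambda$, then $G$ contains every balanced point, so $h$ has error at most $2/(nN)+N^{-3}\le\epsilon/2$. If $\lambda>\Lambda$, then (3) gives $\mathbf E[\mu(\neg f)]\le N^{-7}$. By Markov's inequality, the constant $1$ then has error at most $\epsilon/2$ except with probability $1/N$. Choose between $h$ and $1$ as before.

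For part 2, we have $b(f,h)\le3/N\le\epsilon^2/(960t^2)\le\gamma2^{-\ell-1}$, so Lemma 7 applies. The time bound follows from $(5w)^\ell\le(8t/\epsilon)^{\log(5w)}$ and $\log(5w)=O(\log\log N+\log(1/\rho))$.

In both parts the failure probability is at most $6/N\le\delta$. ∎

## 7 Discussion

**How much perturbation is needed.** Suppose $\rho$ is constant and $t,1/\epsilon,1/\delta\le\mathrm{poly}(n)$. Then $w=O(\log n)$ and $s=O(1)$. Condition (4) thus allows a constant number of insertions per term, as claimed in Section 1.3.

The deletions cannot simply be omitted. Take any polynomial-size monotone DNF, repeat each term $4^r\lceil\log^2n\rceil$ times, and attach tags of constant size $r$ without deleting anything. For large $n$, a balanced point satisfies each tag with probability at least $4^{-r}$. The resulting function is therefore at expected distance $n^{-\omega(1)}$ from the original. A polynomial-time learner for it would solve the worst-case problem.

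Our monotone learner can be implemented with statistical queries, since Step 3 can instead estimate each $\mu(C\wedge\neg f)$. By [FG26], no algorithm of this kind has a polynomial guarantee without perturbation.

**Relation to exact learning.** Theorem 1 allows very small $\epsilon$ at polynomial cost. This gives the following extension of [Sel08], proved in Appendix C.

**Corollary 11.** *Let $n\ge256$ and $1\le k\le n^{1/4}$. With probability at least $1-\delta-n^{-2k}$, the set of terms of $f\sim\mathcal M_n^{t,k}$ can be identified exactly from uniform examples in time $\mathrm{poly}(n,t,2^k,2^{t/2^k},1/\delta)$, given $k$. For $k=\lfloor\log t\rfloor$ this is a fixed polynomial in $n,t,1/\delta$.*

**Open questions.** We do not know whether part 2 of Theorem 2 holds with a polynomial running time, or whether deletions alone suffice in Theorem 1.

## References

[ABB+21] E. Abbe, E. Boix-Adserà, M. Brennan, G. Bresler, and D. Nagaraj. The staircase property: How hierarchical structure can guide deep learning. In *NeurIPS*, 2021.

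[DM14] J. Ding and E. Mossel. Mixing under monotone censoring. *Electronic Communications in Probability*, 19, 2014.

[Fei07] U. Feige. Refuting smoothed 3CNF formulas. In *FOCS*, 2007.

[Fel12] V. Feldman. Learning DNF expressions from Fourier spectrum. In *COLT*, 2012. Theorem numbers refer to arXiv:1203.0594.

[FG26] M.-H. Foroughmand-Araabi and S. Goliaei. Non-evolvability of monotone DNF under the uniform distribution. arXiv:2611.39749, 2026.

[GGL+00] O. Goldreich, S. Goldwasser, E. Lehman, D. Ron, and A. Samorodnitsky. Testing monotonicity. *Combinatorica*, 20(3):301–337, 2000.

[Har60] T. E. Harris. A lower bound for the critical probability in a certain percolation process. *Proc. Cambridge Philos. Soc.*, 56:13–20, 1960.

[IMR14] R. Impagliazzo, C. Moore, and A. Russell. An entropic proof of Chang's inequality. *SIAM J. Discrete Math.*, 28(1), 2014.

[JLSW08] J. Jackson, H. Lee, R. Servedio, and A. Wan. Learning random monotone DNF. In *RANDOM*, 2008. Journal version in *Discrete Applied Mathematics*, 159(5):259–271, 2011.

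[JS06] J. Jackson and R. Servedio. On learning random DNF formulas under the uniform distribution. *Theory of Computing*, 2:147–172, 2006.

[KST09] A. Kalai, A. Samorodnitsky, and S.-H. Teng. Learning and smoothed analysis. In *FOCS*, 2009.

[LT21] V. Lecomte and L.-Y. Tan. Sharper bounds on the Fourier concentration of DNFs. In *FOCS*, 2021.

[O'D14] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[Sel08] L. Sellie. Learning random monotone DNF under the uniform distribution. In *COLT*, 2008.

[Sel09] L. Sellie. Exact learning of random DNF over the uniform distribution. In *STOC*, 2009.

[Ser04] R. Servedio. On learning monotone DNF under product distributions. *Information and Computation*, 193(1):57–74, 2004.

[ST04] D. Spielman and S.-H. Teng. Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time. *Journal of the ACM*, 51(3):385–463, 2004.

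[Val84] L. Valiant. A theory of the learnable. *Communications of the ACM*, 27(11):1134–1142, 1984.

[Ver90] K. Verbeurgt. Learning DNF under the uniform distribution in quasi-polynomial time. In *COLT*, 1990.

## A Proof of Lemma 7

An *$S$-subcube* is obtained by fixing all variables outside $S$. Let $c(S)$ be the fraction of $S$-subcubes on which $h$ has decision tree depth exactly $|S|$. This quantity is used in [LT21] to bound the Fourier coefficients of the DNF itself. We use it to bound the coefficients of the different function $f$. We need three properties.

First,
$$|\hat f(S)|\le c(S)+2^{|S|}b(f,h).\tag{6}$$
There are $2^{n-|S|}$ $S$-subcubes, and each edge lies in at most one. So at most a $2^{|S|}b(f,h)$ fraction of them contain a missed edge. Consider an $S$-subcube with no missed edge, on which $h$ has a decision tree of depth less than $|S|$. Here $f$ can change along an edge only if $h$ does. Each leaf of the tree is a connected subcube on which $h$ is constant, so $f$ is constant on it too. Each leaf has a free variable in $S$, so $f\chi_S$ sums to zero on it. This proves (6).

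Second,
$$c(S\setminus\{v\})\ge c(S)/2\quad\text{for }v\in S.\tag{7}$$
Indeed, if a function of $|S|$ variables has depth $|S|$, then at least one of its two restrictions on $x_v$ has depth $|S|-1$.

Third,
$$\sum_{|S|=j}c(S)\le(5w)^j.\tag{8}$$
To see this, consider only the restrictions in Fact C that leave exactly $j$ variables free. This gives $p^j(1-p)^{n-j}\sum_{|S|=j}c(S)\le(5pw)^j$. Divide by $p^j$ and let $p\to0$.

Put $\beta=\gamma2^{-\ell-1}$. If $|S|\le\ell$ and $|\hat f(S)|\ge\gamma$, then $c(S)\ge\gamma/2$ by (6). By (7), every $S'\subseteq S$ then has $c(S')\ge\beta$.

Since $h$ is known, we can estimate $c(S)$ by sampling subcubes. The depth on one subcube is computed by dynamic programming over its $3^{|S|}$ faces. Start by keeping $\emptyset$. For $j=1,\dots,\ell$, estimate $c(S)$ within $\beta/4$ for each $j$-set that contains a kept $(j-1)$-set. Keep $S$ if the estimate is at least $\beta/2$.

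If the estimates are accurate, every kept set has $c(S)\ge\beta/4$. By (8), at most $4(5w)^j/\beta$ sets of size $j$ are then kept, and we abort if this bound is exceeded. Moreover, every $S$ with $|S|\le\ell$ and $|\hat f(S)|\ge\gamma$ is kept.

Now use examples of $f$ to estimate $\hat f(S)$ within $\gamma/4$ for each kept set. Replace estimates of magnitude below $\gamma/2$ by zero, and assign zero to all sets that were not kept. The resulting vector has at most $16/\gamma^2$ nonzero entries and is $\gamma$-accurate up to degree $\ell$. Fact D gives the hypothesis. By Hoeffding's inequality and a union bound, the total failure probability can be made $1/N$ within the stated time. ∎

## B Proofs of probabilistic results for smoothed DNF

**Proof of Lemma 8.** Let $x$ be balanced and let $y$ be a neighbor of $x$. We have $z_i(y)\le z_i(x)+1$ for every $i$. If $r_i\le n/6$, then $q_i(y)\ge q_i(x)/2$. This is immediate in the signed model. In the monotone model it follows from
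$$\binom{|x|-1}{r_i}\Big/\binom{|x|}{r_i}=1-\frac{r_i}{|x|}\ge\frac12.$$
So (2) gives $p_i(y)\ge(\rho/2)p_i(x)$ for these $i$. By (5), the terms with $r_i>n/6$ contribute at most $t(2/3)^{n/6}\le1$ to $\lambda(x)$. Therefore
$$\lambda(y)\ge\frac\rho2\big(\lambda(x)-1\big).$$

If $x$ is balanced and $x\notin G$, it follows that $\lambda(y)\ge3\ln N$. Then $\Pr[f(y)=0]\le N^{-3}$ by (3). The unbalanced points have measure at most $N^{-3}$. Hence the expected number of boundary edges $(x,y)$ with $x\notin G$ is at most $2^n\cdot2nN^{-3}\le2^nN^{-2}$. Markov's inequality completes the proof. ∎

**Proof of Lemma 9.** Fix a long-tagged term $T_i$. Condition on $T_i$ and on all short-tagged terms. This determines $E_i$, and we suppose $\mu(E_i)\ge N^{-2}$. We show that $u_i<\alpha$ with conditional probability at most $2N^{-2}$. A union bound over $i$ then proves the lemma.

Write $T'_1,\dots,T'_m$ for the other long-tagged terms, and put $p'_j(x)=\Pr[T'_j(x)=1]$. We reveal these terms one at a time. Define $A_0=E_i$, $A_j=A_{j-1}\setminus T'_j$, and
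$$\Phi_j=2^{-n}\sum_{x\in A_j}\exp\Big(-8\sum_{l>j}p'_l(x)\Big).$$
Then $\Phi_m=\mu(A_m)\le u_i$. Since $A_0\subseteq G$,
$$\Phi_0\ge N^{-2}e^{-8\Lambda}=N^{-2-56/\rho}\ge N^2\alpha.\tag{9}$$

Condition on $T'_1,\dots,T'_{j-1}$, and suppose $\Phi_{j-1}\ge\alpha$. Let
$$Z=2^{-n}\sum_{x\in A_{j-1}}\exp\Big(-8\sum_{l>j}p'_l(x)\Big),$$
so that $Z\ge\Phi_{j-1}\ge\alpha$. Let $\nu$ be the distribution on $A_{j-1}$ proportional to the summands of $Z$. Put $X=\nu(T'_j)$ and $\bar p=\mathbf E_{x\sim\nu}[p'_j(x)]$. Then $\mathbf E[X]=\bar p$, and
$$\Phi_j=Z(1-X),\qquad\Phi_{j-1}=Z\cdot\mathbf E_{x\sim\nu}\big[e^{-8p'_j(x)}\big].$$
Call step $j$ *large* if $X>3/4$.

*Large steps are rare.* We use the entropy argument for Chang's inequality from [IMR14]. Every point has $\nu(x)\le2^{-n}/Z\le2^{w-n}$, so $\nu$ has entropy at least $n-w$. Call a variable *biased* if it takes one of its values with probability greater than $3/4$ under $\nu$. A biased variable has entropy less than $5/6$. By subadditivity of entropy, at most $6w$ variables are biased.

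If $X>3/4$, every variable in the tag of $T'_j$ is biased. A uniformly random $s$-subset of this tag is a uniformly random $s$-subset of $[n]$. Thus
$$\Pr[X>3/4]\le2^{6w}\Big/\binom ns\le2^{-w}.\tag{10}$$

*Other steps do not increase $1/\Phi$ on average.* On $G$ we have $p'_j(x)\le(2/3)^6\le1/8$, by (5) and $s\ge6$. Since $e^{-y}\le1-y/2$ on $[0,1]$, we get $\Phi_{j-1}\le Z(1-4\bar p)$. Also $1/(1-X)\le1+4X$ for $0\le X\le3/4$. Counting the ratio as zero on a large step, we obtain
$$\mathbf E\Big[\frac{\mathbf 1\{X\le3/4\}}{\Phi_j}\Big]\le\frac{1+4\bar p}Z\le\frac{(1+4\bar p)(1-4\bar p)}{\Phi_{j-1}}\le\frac1{\Phi_{j-1}}.\tag{11}$$

Stop the process at the first step that is large or has $\Phi_j<\alpha$. Until then, put $Y_j=1/\Phi_j$. At the stopping step, put $Y_j=0$ if the step is large and $Y_j=1/\Phi_j$ otherwise. Keep $Y$ constant afterwards. By (11), $Y$ is a nonnegative supermartingale.

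If $u_i<\alpha$, then $\Phi_m<\alpha$, so the process stops. By (10), it stops at a large step with probability at most $t2^{-w}\le N^{-2}$. If it stops at any other step, then $Y_m>1/\alpha$. By Markov's inequality and (9), this has probability at most $\alpha/\Phi_0\le N^{-2}$. ∎

## C Exact learning of random monotone DNF

We prove Corollary 11, identifying monotone terms with sets of variables.

Fix $V$ with $|V|\le k$, and fix $1\le m\le k$. A random term meets $V$ in at least $m$ variables with probability at most $\binom km(k/n)^m\le n^{-m/2}$. Put
$$a_m=16\cdot2^{k-m}+e\,t\,4^{-m}.$$
By the Chernoff bound, the probability that at least $a_m$ terms do so is at most
$$\Big(\frac{e\,t\,n^{-m/2}}{a_m}\Big)^{a_m}\le\Big(\frac4{\sqrt n}\Big)^{ma_m}\le n^{-ma_m/4}\le n^{-4k}.$$
Here we used $n\ge256$ and $m2^{k-m}\ge k$. There are at most $2kn^k$ pairs $(V,m)$. So with probability at least $1-n^{-2k}$, every $V$ with $|V|\le k$ satisfies
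$$\sum_{j=1}^t2^{-|T_j\setminus V|}\le t2^{-k}+\sum_{m=1}^k2^{m-k}a_m\le16k+4t2^{-k}.$$
Assume this holds.

Let $W_V$ be the set of points that satisfy $V$ and falsify every term $T_j\not\subseteq V$. Apply Fact A inside the subcube where $V$ is satisfied. Using $1-y\ge4^{-y}$ for $0\le y\le1/2$, we get
$$\mu(W_V)\ge2^{-k}\prod_{j:\,T_j\not\subseteq V}\big(1-2^{-|T_j\setminus V|}\big)\ge2^{-33k-8t/2^k}=:\epsilon_0.$$

Run the algorithm of Theorem 1 with $\rho=1$ and $\epsilon=\epsilon_0/2$, omitting from $L$ all terms wider than $k$. No term of $f$ is omitted, so the analysis is unchanged. With probability $1-\delta$ the output has error less than $\epsilon_0$.

Suppose a term $V$ of the output is not a term of $f$. All terms of $f$ have width exactly $k$, so none is contained in $V$. Every point of $W_V$ is then a false positive, which contradicts the error bound. So every output term is a term of $f$. If some term $V$ of $f$ were absent from the output, every point of $W_V$ would be a false negative, again a contradiction. The two sets of terms are therefore equal. ∎
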